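\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\sA}{\mathsf A}\newcommand{\sB}{\mathsf B}\newcommand{\sC}{\mathsf C}
\newcommand{\sD}{\mathsf D}\newcommand{\sF}{\mathsf F}\newcommand{\sG}{\mathsf G}
\newcommand{\sI}{\mathsf I}\newcommand{\sJ}{\mathsf J}\newcommand{\sK}{\mathsf K}
\newcommand{\sL}{\mathsf L}\newcommand{\sM}{\mathsf M}\newcommand{\sN}{\mathsf N}
\newcommand{\sR}{\mathsf R}\newcommand{\sS}{\mathsf S}\newcommand{\sT}{\mathsf T}
\newcommand{\sU}{\mathsf U}\newcommand{\sV}{\mathsf V}\newcommand{\sW}{\mathsf W}
\newcommand{\sY}{\mathsf Y}
\newcommand{\hB}{\widehat{\mathsf B}}\newcommand{\hC}{\widehat{\mathsf C}}
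\newcommand{\tA}{\widetilde{\mathsf A}}
\newcommand{\vb}{\mathsf b}\newcommand{\vc}{\mathsf c}\newcommand{\vf}{\mathsf f}
\newcommand{\vg}{\mathsf g}\newcommand{\vr}{\mathsf r}\newcommand{\vv}{\mathsf v}
\newcommand{\vx}{\mathsf x}\newcommand{\vy}{\mathsf y}\newcommand{\vz}{\mathsf z}
\newcommand{\cA}{\mathcal A}\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}
\newcommand{\Am}{\mathcal A_{\gamma_1,\gamma_2}}
\newcommand{\Pm}{\widetilde{\mathcal P}_{\gamma_1,\gamma_2}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Ideal and modified AL preconditioners]{Sharp spectral bounds and GMRES convergence for ideal and modified augmented Lagrangian preconditioners for fictitious domain interface problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze the augmented Lagrangian preconditioners of Benzi, Feder, Heltai and Mugnaioni for the fictitious domain formulation of an elliptic interface problem in dimension $d=2,3$, with constant coefficients $\beta<\beta_2$ and exact block solves. The known lower eigenvalue bound covers only the ideal preconditioner and deteriorates with the jump. For background and immersed mesh sizes $h\lesssim h_2$, we determine the smallest eigenvalue up to constant factors in terms of an inf-sup constant $\kappa$. For $\mathcal Q^1$ elements on axis-parallel Cartesian grids, $\kappa$ is bounded below at every fixed ratio $h_2/h>1$. For $\beta_2\ge2\beta$, we prove that the cheaper modified preconditioner obeys the same lower bound, in the field-of-values sense, if its second parameter $\gamma_2$ is a sufficiently small multiple of $\beta h_2^d$. This restriction is sharp in order: if $\kappa$ is bounded below and the first parameter is at least of order $\beta h_2^{d-2}$, the smallest eigenvalue modulus on fine meshes is of order $\min\{1,\beta h_2^d/\gamma_2\}$. Under all these conditions, on quasi-uniform meshes of comparable size, GMRES started from zero converges with either preconditioner at a rate independent of the mesh sizes and of the jump.
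\end{abstract}

\maketitle

\section{Introduction}

This work concerns iterative solvers for diffusion problems whose coefficient jumps from $\beta$ to $\beta_2>\beta$ across the boundary of an inclusion $\Omega_2\subset\Omega\subset\mathbb R^d$. The Fictitious Domain method with Distributed Lagrange Multipliers (FD-DLM)~\cite{Auricchio,ABG} uses unrelated meshes for $\Omega$ and $\Omega_2$, of sizes $h$ and $h_2$, and ties the two discrete solutions together with a multiplier. It leads to the linear system
\begin{equation}\label{eq:system}
\begin{bmatrix}\sA&0&\sC^T\\0&\sA_2&-\sC_2^T\\ \sC&-\sC_2&0\end{bmatrix}
\begin{bmatrix}\mathsf u\\ \mathsf u_2\\ \lambda\end{bmatrix}
=\begin{bmatrix}\vf\\ \vg\\0\end{bmatrix}\eqqcolon\vb,
\end{equation}
in which $\sA$ is symmetric positive definite (SPD) and $\sA_2$ is a singular Neumann stiffness matrix.

Benzi, Feder, Heltai and Mugnaioni~\cite{BFHM} proposed two augmented Lagrangian (AL) preconditioners for~\eqref{eq:system}, building on earlier work for the Oseen equations~\cite{BO,BOW,BW}. The \emph{ideal} preconditioner has one parameter $\gamma$ and requires a solve that couples the two meshes. The main result of~\cite{BFHM} (Theorems~1 and~3, Remarks~4 and~5) places the preconditioned spectrum in an interval $[\eta,1]$ with
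\begin{equation}\label{eq:old}
\frac{\eta}{1-\eta}\gtrsim\frac{\gamma\,h_2^{2-d}}{\max\{\beta,\beta_2-\beta,1\}}.
\end{equation}
This bound is mesh-independent, but it tends to zero as the jump grows, although the computed spectra do not. The \emph{modified} preconditioner has two parameters $\gamma_1,\gamma_2$ and requires only one solve on each mesh, which makes it the variant of practical interest. Its analysis in~\cite{BFHM} describes the limit $\gamma_1\to\infty$, $\gamma_2\to0$ on a fixed mesh and gives no analogue of~\eqref{eq:old}. Moreover, eigenvalues alone do not determine the behavior of GMRES~\cite{GPS}, and a convergence proof is left open in~\cite{BFHM} for both variants.

Several related works have appeared since. A variational framework for ideal AL preconditioners is developed in~\cite{BFHM2}. Its general lower bound \cite[Theorem~5.4]{BFHM2} involves the continuity constant of the leading bilinear form, which here grows with the jump. The modified approach is applied to beam--solid coupling in~\cite{Firmbach}, and a multigrid Schur complement preconditioner for~\eqref{eq:system} is studied numerically in~\cite{Alshehri}. Closest to us, Feder~\cite{Feder} constructs a block-diagonal preconditioner without augmentation and proves its robustness in the jump under a condition on the mesh ratio. He cites parameter sensitivity and the missing field-of-values analysis among the drawbacks of the AL approach. For the Oseen equations, such an analysis was given in~\cite{BOfov}.

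Our contributions concern the two preconditioners of~\cite{BFHM} themselves. First, for $h\lesssim h_2$ we replace~\eqref{eq:old} by the two-sided estimate
\begin{equation}\label{eq:new}
\frac{\eta}{1-\eta}\simeq\gamma\,h_2^{2-d}\Bigl(\frac{\kappa^2}{\beta}+\frac1{\beta_2-\beta}\Bigr),
\end{equation}
where $\kappa$ is an inf-sup constant for $\sC$ alone (Theorem~\ref{thm:ideal}). For $\mathcal Q^1$ elements on uniform axis-parallel grids with $h\ne h_2$ and sufficiently many cells, we show that $\kappa^2\simeq(1-h/h_2)_+^d$ (Theorem~\ref{thm:kappa}). This covers the square inclusions tested in~\cite{BFHM}, where $h_2/h$ is only about $1.2$.

Second, we extend the lower bound to the modified preconditioner. If $h\lesssim h_2$, $\beta_2\ge2\beta$ and $\gamma_2\le c\beta h_2^d$ with a suitable $c>0$, a weighted field of values of its reduced matrix lies in $\{\operatorname{Re}\nu\gtrsim\eta\}$ (Theorem~\ref{thm:fov}).

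Third, we show that $\gamma_2$ must be scaled in this way. If $\kappa\gtrsim1$ and $\gamma_1\gtrsim\beta h_2^{d-2}$, the smallest eigenvalue modulus on fine meshes is of exact order $\min\{1,\beta h_2^d/\gamma_2\}$ (Theorem~\ref{thm:sharp}). With a fixed $\gamma_2$, as used in~\cite{BFHM}, the spectrum therefore approaches zero under refinement.

Finally, for $\beta_2\ge2\beta$, quasi-uniform meshes with $h\simeq h_2$, suitably scaled parameters and zero initial guess, we prove that both preconditioners give GMRES convergence in the Euclidean norm, uniformly in the mesh sizes and the jump (Theorem~\ref{thm:gmres}). All results allow the diagonal weight matrix used in practice, but they assume that the diagonal blocks of the preconditioners are inverted exactly.

Section~\ref{sec:fd} describes the discretization. Sections~\ref{sec:al} and~\ref{sec:ideal} introduce and analyze the ideal preconditioner, and Sections~\ref{sec:mod} and~\ref{sec:modspec} do the same for the modified one. Section~\ref{sec:gmres} treats GMRES, and Section~\ref{sec:concl} lists what remains open. Two lemmas are proved in Appendix~\ref{app}.

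\section{Interface problem and fictitious domain discretization}\label{sec:fd}

\subsection{Notation}
Let $d\in\{2,3\}$, and let $\Omega$ and $\Omega_2$ be connected Lipschitz polytopes with $\overline\Omega_2\subset\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(\Omega_2)$, $|\cdot|_{1,D}$ for the seminorm of $H^1(D)$, and $\bar w$ for the mean of $w$ over $\Omega_2$. Matrices and coefficient vectors are set in sans serif. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and eigenvalues by $\nu$. For an SPD matrix $\sR$ we put $(\vx,\vy)_\sR=\vy^*\sR\vx$, with induced vector and matrix norms $\|\cdot\|_\sR$.

The relation $a\lesssim b$ means $a\le Cb$, and $a\simeq b$ means $a\lesssim b\lesssim a$. For symmetric matrices, inequalities refer to quadratic forms. The constant $C$ may depend on the domains, on the regularity of the meshes and on constants appearing in the hypotheses. It never depends on $h$, $h_2$, $\beta$, $\beta_2$ or the augmentation parameters.

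\subsection{Finite element discretization}
We take shape-regular quadrilateral or hexahedral meshes of $\Omega$ and $\Omega_2$, the latter quasi-uniform and with at least two cells. Let $h$ be the longest edge of the background mesh and $h_2$ the shortest edge of the immersed mesh. The space $V_h\subset H^1_0(\Omega)$ consists of continuous $\mathcal Q^1$ elements. We assume $h$ small enough that interpolating a fixed cutoff function gives $\chi\in V_h$ with $\chi=1$ on $\Omega_2$ and $|\chi|_{1,\Omega}\lesssim1$.

On $\Omega_2$ we allow both choices tested in~\cite{BFHM}. Either $V_{2,h}=\Lambda_h$ is the continuous $\mathcal Q^1$ space, or $V_{2,h}$ is that space enriched with element bubbles and $\Lambda_h$ consists of piecewise constants. The coefficients $\beta_2>\beta>0$ are constant, and
\[
\alpha\coloneqq\beta_2-\beta .
\]

\begin{problem}
Given $f\in L^2(\Omega)$ and $f_2\in L^2(\Omega_2)$, find $(u,u_2,\lambda)\in V_h\times V_{2,h}\times\Lambda_h$ such that, for all $(v,v_2,\mu)$ in the same space,
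\[
\beta(\nabla u,\nabla v)_\Omega+(\lambda,v)=(f,v)_\Omega,\qquad
\alpha(\nabla u_2,\nabla v_2)-(\lambda,v_2)=(f_2-f,v_2),\qquad
(\mu,u-u_2)=0 .
\]
\end{problem}

In the standard bases this is~\eqref{eq:system}. We set $\ell=\dim\Lambda_h$ and denote the mass matrix of $\Lambda_h$ by $\sM$, so that $\sM\simeq h_2^d\sI$. For $\mu\in\Lambda_h$, let $w$ be the product of $\mu$ with the sum of the element bubbles. By scaling,
\begin{equation}\label{eq:bubble}
(\mu,w)\gtrsim\|\mu\|_0^2,\qquad \|w\|_0+h_2|w|_{1,\Omega_2}\lesssim\|\mu\|_0 .
\end{equation}
For piecewise constant multipliers, $w\in V_{2,h}$. For continuous multipliers,~\eqref{eq:bubble} also holds with $w=\mu\in V_{2,h}$. In both cases $\sC_2$ has full row rank.

We measure how well the background space alone detects multipliers by
\[
\|\mu\|_{-1,h}\coloneqq\max_{0\ne v\in V_h}\frac{(\mu,v)}{|v|_{1,\Omega}},\qquad
\kappa\coloneqq\min_{0\ne\mu\in\Lambda_h}\frac{\|\mu\|_{-1,h}}{h_2\|\mu\|_0}.
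\]
The number $\kappa$ does not depend on the coefficients, and it may vanish. The next lemma collects standard facts. Part (d) is the classical coarse-multiplier argument; compare~\cite{GG}.

\begin{lemma}\label{lem:basic}
Let $\mu\in\Lambda_h$ and $w\in H^1(\Omega_2)$.
\begin{enumerate}
\item[(a)] $|\bar\mu|\lesssim\|\mu\|_{-1,h}\lesssim\|\mu\|_0$.
\item[(b)] $|(\mu,w-\bar w)|\lesssim(\|\mu\|_{-1,h}+h\|\mu\|_0)\,|w|_{1,\Omega_2}$.
\item[(c)] There is $0\neq\mu_*\in\Lambda_h$, independent of $w$, with $\bar\mu_*=0$ and $|(\mu_*,w)|\lesssim h_2\|\mu_*\|_0|w|_{1,\Omega_2}$. In particular, $\kappa\lesssim1$.
\item[(d)] There is $c_0>0$ such that $\kappa\gtrsim1$ whenever $h\le c_0h_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), test with $\chi$ and use the Friedrichs inequality. Next, extend $w-\bar w$ to $\tilde w\in H^1_0(\Omega)$ with $|\tilde w|_{1,\Omega}\lesssim|w|_{1,\Omega_2}$. The Scott--Zhang operator $I_h\colon H_0^1(\Omega)\to V_h$ satisfies $|I_hv|_{1,\Omega}+h^{-1}\|v-I_hv\|_0\lesssim|v|_{1,\Omega}$~\cite{SZ}. Writing $\tilde w=I_h\tilde w+(\tilde w-I_h\tilde w)$ gives (b). For (c), take a mean-zero combination of two neighboring basis functions. Then apply the Poincar\'e inequality to $\tilde w$, extended by zero, on a ball of radius $\mathcal O(h_2)$ containing their supports. For (d), extend the bubble product $w$ in~\eqref{eq:bubble} by zero. Then $(\mu,I_hw)\ge(c-Ch/h_2)\|\mu\|_0^2$ and $|I_hw|_{1,\Omega}\lesssim h_2^{-1}\|\mu\|_0$.
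\end{proof}

\section{Augmented Lagrangian preconditioning}\label{sec:al}

Let $\sW$ be any SPD matrix with $\sW\simeq h_2^{2d}\sI$. Both choices made in~\cite{BFHM}, namely $\sM^2$ and $\diag(\sM^2)$, qualify. Put $\tA=\diag(\sA,\sA_2)$, $\sB=[\,\sC\ \ {-\sC_2}\,]$ and $\sA_\gamma=\tA+\gamma\sB^T\sW^{-1}\sB$ for $\gamma>0$. The augmented matrix and the ideal preconditioner are
\[
\cA_\gamma=\begin{bmatrix}\sA_\gamma&\sB^T\\ \sB&0\end{bmatrix},\qquad
\cP_\gamma=\begin{bmatrix}\sA_\gamma&\sB^T\\0&-\gamma^{-1}\sW\end{bmatrix}.
\]

We absorb the weight by setting $\hC=\sW^{-1/2}\sC$, $\hC_2=\sW^{-1/2}\sC_2$ and $\hB=\sW^{-1/2}\sB$. For $\vz\in\mathbb R^\ell$, let $\mu_\vz\in\Lambda_h$ have the coefficient vector $\sW^{-1/2}\vz$. Then
\begin{equation}\label{eq:dict}
\vz^T\hC\vv=(\mu_\vz,v),\qquad \vz^T\hC_2\vv_2=(\mu_\vz,v_2),\qquad \|\mu_\vz\|_0^2\simeq h_2^{-d}\|\vz\|^2 .
\end{equation}
The Cauchy--Schwarz inequality and the choice $\mu_\vz=1$ give, respectively,
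\begin{equation}\label{eq:Cbounds}
\|\hC_2\vv_2\|\lesssim h_2^{-d/2}\|v_2\|_0\simeq\|\vv_2\|,\qquad
\|\hC\vv-\hC_2\vv_2\|\gtrsim h_2^{-d/2}|\bar v-\bar v_2| .
\end{equation}
In particular, $\sA_\gamma$ is SPD. The matrix $\sL\coloneqq\hC\sA^{-1}\hC^T$ satisfies $\vz^T\sL\vz=\beta^{-1}\|\mu_\vz\|_{-1,h}^2$. By the definition of $\kappa$ and Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eq:L}
\nu_{\min}(\sL)\simeq\kappa^2h_2^{2-d}/\beta,\qquad \|\sL\|\simeq h_2^{-d}/\beta .
\end{equation}

We also use a well-known identity (compare~\cite{GolubGreif}), in a form that allows a singular block. Let $\sK$ be symmetric positive semidefinite, let $\sD$ have full row rank, and let $\sK+\gamma\sD^T\sD$ be SPD. Then
\begin{equation}\label{eq:schur}
\vy^T\bigl(\sD(\sK+\gamma\sD^T\sD)^{-1}\sD^T\bigr)^{-1}\vy=\min_{\sD\vx=\vy}\vx^T\sK\vx+\gamma\|\vy\|^2,
\end{equation}
because both sides equal the minimum of $\vx^T(\sK+\gamma\sD^T\sD)\vx$ subject to $\sD\vx=\vy$.

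\section{Spectral analysis of the ideal preconditioner}\label{sec:ideal}

Define the symmetric positive semidefinite matrix $\sY$ by $\vy^T\sY\vy=\min\{\vx^T\tA\vx:\hB\vx=\vy\}$. Block multiplication and~\eqref{eq:schur} give
\begin{equation}\label{eq:idealblock}
\cA_\gamma\cP_\gamma^{-1}=\begin{bmatrix}\sI&0\\ \sB\sA_\gamma^{-1}&\sW^{1/2}\sT_\gamma\sW^{-1/2}\end{bmatrix},\qquad
\sT_\gamma\coloneqq\gamma\hB\sA_\gamma^{-1}\hB^T=\gamma(\sY+\gamma\sI)^{-1}.
\end{equation}
Thus $\Spec(\cP_\gamma^{-1}\cA_\gamma)\subseteq[\eta,1]$, as in~\cite[Theorem~1]{BFHM}, and the smallest eigenvalue is
\begin{equation}\label{eq:eta}
\eta=\frac{\gamma}{\gamma+\|\sY\|}.
\end{equation}

\subsection{Exact order of the smallest eigenvalue}
The proof below keeps the background and immersed contributions to the multiplier norm separate, as is also done in~\cite{Feder}.

\begin{theorem}[Two-sided bound]\label{thm:ideal}
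For all $\gamma>0$ and $\beta_2>\beta>0$,
\[
\frac{\eta}{1-\eta}\gtrsim\gamma h_2^{2-d}\Bigl(\frac{\kappa^2}\beta+\frac1\alpha\Bigr).
\]
If $h\lesssim h_2$, the reverse inequality holds as well.
\end{theorem}

\begin{proof}
By Lagrange duality, $\vy^T\sY\vy=\sup_\vz\,(2\vz^T\vy-s(\vz))$, where $s(\vz)=\sup_\vx\,(2\vz^T\hB\vx-\vx^T\tA\vx)$. We have $s(\vz)=+\infty$ unless $\bar\mu_\vz=0$, in which case
\[
s(\vz)=\frac1\beta\|\mu_\vz\|_{-1,h}^2+\frac1\alpha\max_{v_2\in V_{2,h}\setminus\mathbb R}\frac{(\mu_\vz,v_2)^2}{|v_2|_{1,\Omega_2}^2}.
\]
Maximizing over $\|\vy\|=1$ and over the length of $\vz$ gives $\|\sY\|=\max_{\vz\neq0}\|\vz\|^2/s(\vz)$. By~\eqref{eq:eta} and~\eqref{eq:dict},
\[
\frac\eta{1-\eta}=\frac{\gamma}{\|\sY\|}\simeq\gamma h_2^{-d}\min_{\vz\ne0}\frac{s(\vz)}{\|\mu_\vz\|_0^2}.
\]
The definition of $\kappa$ and~\eqref{eq:bubble} show that the last quotient is $\gtrsim h_2^2(\kappa^2/\beta+1/\alpha)$. This proves the lower bound.

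Now let $h\lesssim h_2$, and let $\mu$ attain $\kappa$ with $\|\mu\|_0=1$. By Lemma~\ref{lem:basic}(a), we have $|\bar\mu|\lesssim\kappa h_2$ and $\|\mu-\bar\mu\|_{-1,h}\lesssim\kappa h_2$. Hence there is a constant $\kappa_1>0$ such that $\|\mu-\bar\mu\|_0\ge1/2$ if $\kappa\le\kappa_1$. In that case we take $\mu_\vz=\mu-\bar\mu$, and Lemma~\ref{lem:basic}(b) gives
\[
s(\vz)\lesssim\frac{\kappa^2h_2^2}\beta+\frac{(\kappa h_2+h)^2}\alpha\lesssim h_2^2\Bigl(\frac{\kappa^2}\beta+\frac1\alpha\Bigr).
\]
If $\kappa>\kappa_1$, we take $\mu_\vz=\mu_*$ from Lemma~\ref{lem:basic}(c). The quotient is then $\lesssim h_2^2(1/\beta+1/\alpha)$, which is again of the required order.
\end{proof}

\begin{remark}[Robustness in the jump]
For $h\lesssim h_2$ and $\gamma\simeq\beta h_2^{d-2}$, the eigenvalue $\eta$ is bounded away from zero uniformly in the meshes and in $\beta_2$ if and only if $\kappa\gtrsim1$. Stability of the discretization does not imply this condition. It gives full row rank of $\sB$, but not of $\sC$ as stated in~\cite[Section~2]{BFHM}. For instance, $\kappa=0$ whenever $\ell>\dim V_h$.
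\end{remark}

\subsection{The constant $\kappa$ on Cartesian grids}
Lemma~\ref{lem:basic}(d) does not cover meshes of nearly equal size. For Cartesian grids we close this gap with the following inequality, proved in Appendix~\ref{app}. Let $\varphi_i(x)=(1-|x-i|)_+$ for $i\in\mathbb Z$.

\begin{lemma}[One-dimensional estimate]\label{lem:1d}
Let $0<\eps\le1$, $N\ge4$, and $a=y_0<\dots<y_N=b$ with $y_{k+1}-y_k\ge1+\eps$ for all $k$. There is an absolute constant $c>0$ such that every continuous piecewise linear function $\mu$ on this partition satisfies
\[
\sum_{i\in\mathbb Z}\Bigl(\int_a^b\mu\varphi_i\Bigr)^2\ge c\,\eps\int_a^b\mu^2 .
\]
\end{lemma}

Density conditions of this kind are known for point sampling of splines on the line~\cite{AG}. Linear decay near the critical density is known for certain Gabor frame bounds~\cite{BGL,KS}. Our proof is direct and includes the cells cut by $a$ and $b$.

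\begin{theorem}[Dependence on the mesh ratio]\label{thm:kappa}
Let $\Omega$ and $\Omega_2$ be axis-parallel boxes and let $\Lambda_h$ be the continuous $\mathcal Q^1$ space. Let the background cells be cubes of side $h$, and let the immersed mesh be a tensor-product grid with at least $N\ge4$ cells in each direction. Put $\eps=1-h/h_2$.
\begin{enumerate}
\item[(a)] If $\eps>0$, then $\kappa^2\gtrsim\eps^d$.
\item[(b)] There is an absolute constant $C_0$ with the following property. If the immersed cells are cubes of side $h_2$ and $N|h_2-h|\ge C_0\max\{h,h_2\}$, then $\kappa^2\simeq\eps^d$ for $h<h_2$, and $\kappa=0$ for $h>h_2$.
\end{enumerate}
No assumption is made on the offset between the two grids.
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:basic}(d) we may assume $h\simeq h_2$. The hat functions of nodes on $\partial\Omega$ vanish on $\Omega_2$, since $\chi=1$ on every cell meeting $\Omega_2$. The matrices $\sC\sC^T$ and $\sM$ are Kronecker products of their one-dimensional counterparts. As $h_2/h\ge1+\eps$, the rescaled Lemma~\ref{lem:1d} yields $\sC\sC^T\ge(c\eps h)^d\sM$. Together with $\sA\lesssim\beta h^{d-2}\sI$, this gives $\|\mu\|_{-1,h}^2\gtrsim\eps^dh^2\|\mu\|_0^2$.

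(b) Since $\kappa$ is invariant under dilations and translations, we place the background nodes at integer points. Consider one direction, with $N'\ge N$ cells and nodes $y_k=a+kh_2$. Let $B_k$ be the quadratic B-spline supported on $[y_k,y_{k+3}]$, normalized so that $\sum_{k\in\mathbb Z}B_k=1$. For $U=\sum_{k=0}^{N'-3}c_kB_k$, the derivative $\mu=U'$ is continuous and piecewise linear, and
\begin{equation}\label{eq:parts}
\int\mu\varphi_i=U_i-U_{i-1},\qquad U_i\coloneqq\int_i^{i+1}U .
\end{equation}

Let $h_2<1$. The immersed interval meets at most $N'h_2+2$ background cells, and $N'h_2+2<N'-2$ if $C_0>4$. Hence some $U\neq0$ has $U_i=0$ for all $i$. Taking tensor products gives $\kappa=0$.

Let $h_2>1$. Since $\kappa\lesssim1$, we may assume $\eps<1/2$. Modulo one, the nodes advance by $h_2-1\in[\eps,2\eps]$. So among any $\lceil1/\eps\rceil+1$ consecutive nodes there is one, $y_{k_0}$, within $2\eps$ of the midpoint of a background cell. Set
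\[
j_0=\lceil\eps^{-1/2}\rceil,\qquad c_k=(-1)^k\bigl(1-|k-k_0|/j_0\bigr)_+ .
\]
If $C_0$ is large, $k_0$ can be chosen so that $c_k=0$ outside $0\le k\le N'-3$. The nodal values of $\mu$ are the numbers $(c_k-c_{k-1})/h_2$, so $\int\mu^2\gtrsim j_0$.

The function $E=\sum_{k\in\mathbb Z}(-1)^kB_k$ satisfies $|E|\le1$ and is odd about every $y_k$. The support of $U$ meets $\mathcal O(j_0)$ background cells. The midpoint of each is within $\mathcal O(j_0\eps)$ of some $y_k$, so the integral of $E$ over the cell is $\mathcal O(j_0\eps)$. On each such cell, $U=\theta E+\mathcal O(1/j_0)$ for a constant $\theta\in[0,1]$. Therefore $|U_i|\lesssim\sqrt\eps$ and $\sum_iU_i^2\lesssim\eps\int\mu^2$.

Let $\mu^\otimes\in\Lambda_h$ be the tensor product of $d$ such functions, and let $v\in V_h$ have nodal values $v_{\mathbf i}$. Using~\eqref{eq:parts} and summing by parts in the first index, we obtain
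\[
|(\mu^\otimes,v)|=\Bigl|\sum_{\mathbf i}U^{(1)}_{i_1}\prod_{j=2}^d\bigl(U^{(j)}_{i_j}-U^{(j)}_{i_j-1}\bigr)\,(v_{\mathbf i+\mathbf e_1}-v_{\mathbf i})\Bigr|\lesssim\eps^{d/2}\|\mu^\otimes\|_0|v|_{1,\Omega}.
\]
Thus $\kappa^2\lesssim\eps^d$, and (a) completes the proof.
\end{proof}

\section{Modified AL preconditioner}\label{sec:mod}

For $\gamma_1,\gamma_2>0$, let $\sA_{11}=\sA+\gamma_1\hC^T\hC$ and $\sA_{22}=\sA_2+\gamma_2\hC_2^T\hC_2$. Both are SPD. The augmented matrix and the modified preconditioner of~\cite{BFHM} are
\[
\Am=\begin{bmatrix}\sA_{11}&-\gamma_1\hC^T\hC_2&\sC^T\\-\gamma_2\hC_2^T\hC&\sA_{22}&-\sC_2^T\\ \sC&-\sC_2&0\end{bmatrix},\qquad
\Pm=\begin{bmatrix}\sA_{11}&-\gamma_1\hC^T\hC_2&\sC^T\\0&\sA_{22}&-\sC_2^T\\0&0&-\gamma_1^{-1}\sW\end{bmatrix}.
\]
From now on, $\eta$ denotes the eigenvalue~\eqref{eq:eta} of the ideal preconditioner with $\gamma=\gamma_1$.

It is shown in~\cite[Section~6]{BFHM}, following~\cite{BW}, that the nonunit eigenvalues come from a matrix of order $\ell$. We write this reduced matrix in a factored form, which allows comparison with the ideal case. Define
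\begin{equation}\label{eq:T}
\sJ=\hC_2\sA_{22}^{-1}\hC_2^T,\qquad \sR=(\sL+\gamma_1^{-1}\sI)^{-1},\qquad \sT=(\sL+\sJ-\gamma_2\sJ\sL)\,\sR .
\end{equation}
By~\eqref{eq:schur}, $\sJ^{-1}=\sY_2+\gamma_2\sI$, where $\vy^T\sY_2\vy=\min\{\vv_2^T\sA_2\vv_2:\hC_2\vv_2=\vy\}$. In particular, $\gamma_2\sJ\le\sI$. We also set
\[
\sF=\gamma_1^{-1}\sR,\qquad \sG=\hC(\sA+\hC^T\sY_2\hC)^{-1}\hC^T,\qquad \cD=\diag(\sI,\sI,\sW^{1/2}),\qquad \cE=\sI-\cD^{-1}\Am\Pm^{-1}\cD,
\]
and, for $\vy\in\mathbb R^\ell$ and a block vector $\vr=(\vr_1;\vr_2;\vr_3)$,
\[
\sU\vy=(0;\ \gamma_2\hC_2^T\sL\sR\vy;\ \sF\vy),\qquad
\sV\vr=\hC_2\sA_{22}^{-1}\vr_2+(\sI-\gamma_1\sJ)\vr_3 .
\]
The proof of the next lemma is in Appendix~\ref{app}. It needs no rank assumption on $\sC$.

\begin{lemma}[Reduced matrix]\label{lem:reduced}
The following statements hold.
\begin{enumerate}
\item[(a)] $\Spec(\Am\Pm^{-1})=\{1\}\cup\Spec(\sT)$, and $q(\sI-\cE)\,\cE^2=\sU\,q(\sT)\,\sV\cE$ for every polynomial $q$.
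\item[(b)] $\sV\cE\vr=(\sI-\sT)\sV\vr+\bigl((\gamma_1+\gamma_2)\sJ-\sI\bigr)\sF\hC\sA^{-1}\vr_1$.
\item[(c)] $\sG=\sL-\sL\sY\sL$, $\ \sL^{1/2}\sY\sL^{1/2}\le\sI$, and
\begin{equation}\label{eq:Tinv}
\sT^{-1}=(\sL+\gamma_1^{-1}\sI)\bigl(\sY+\gamma_2(\sI-\sY\sL)\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\section{Spectral analysis of the modified preconditioner}\label{sec:modspec}

The effect of the discarded block is measured by
\begin{equation}\label{eq:delta}
\delta\coloneqq(\gamma_2\|\sL\|)^{1/2},\qquad\text{so that}\qquad\delta^2\simeq\frac{\gamma_2}{\beta h_2^d}
\end{equation}
by~\eqref{eq:L}. We first treat $\delta\le1$ and then show what happens for large $\delta$.

\subsection{Field-of-values bounds}

\begin{theorem}[Lower bound of the ideal order]\label{thm:fov}
Assume $h\lesssim h_2$, $\beta_2\ge2\beta$ and $\delta\le1$. Put
\[
\Theta\coloneqq\frac1{\delta^2}+\min\Bigl\{\frac{\beta}{\alpha\kappa^2},\ \frac{\gamma_1h_2^{2-d}}{\alpha}\Bigr\},
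\]
where the first entry of the minimum is $+\infty$ if $\kappa=0$. Then, for all $\gamma_1>0$ and $\vy\in\mathbb C^\ell$,
\[
\operatorname{Re}(\sT\vy,\vy)_\sR\gtrsim\eta\,\|\vy\|_\sR^2,\qquad
|\operatorname{Im}(\sT\vy,\vy)_\sR|\le\delta\operatorname{Re}(\sT\vy,\vy)_\sR,\qquad
\|\sT\|_\sR\lesssim\Theta .
\]
In particular, every eigenvalue $\nu$ of $\Am\Pm^{-1}$ satisfies $\operatorname{Re}\nu\gtrsim\eta$ and $|\nu|\lesssim\Theta$.
\end{theorem}

\begin{proof}
Let $\sS=\sL+\sJ$, $\vz=\sR\vy$ and $\vz'=\sR\vy'$. By~\eqref{eq:T},
\[
(\sT\vy',\vy)_\sR=\vz^*\sS\vz'-\gamma_2\vz^*\sJ\sL\vz',\qquad \|\vy\|_\sR^2=\vz^*\sR^{-1}\vz .
\]
Since $\gamma_2\sJ^2\le\sJ$ and $\gamma_2\sL^2\le\delta^2\sL$, we have
\[
|\gamma_2\vz^*\sJ\sL\vz'|\le\delta\,\|\sJ^{1/2}\vz\|\,\|\sL^{1/2}\vz'\| .
\]
For $\vz'=\vz$, the right-hand side is at most $\frac\delta2\|\vz\|_\sS^2$. Therefore
\[
\operatorname{Re}(\sT\vy,\vy)_\sR\ge\tfrac12\|\vz\|_\sS^2,\qquad
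|\operatorname{Im}(\sT\vy,\vy)_\sR|\le\tfrac\delta2\|\vz\|_\sS^2,\qquad
|(\sT\vy',\vy)_\sR|\le2\|\vz\|_\sS\|\vz'\|_\sS .
\]
It remains to prove that $\eta\sR^{-1}\lesssim\sS\lesssim\Theta\sR^{-1}$. For this we use the formula
\begin{equation}\label{eq:Jvar}
\vz^T\sJ\vz=\max_{0\neq v_2\in V_{2,h}}\frac{(\mu_\vz,v_2)^2}{\vv_2^T\sA_{22}\vv_2},\qquad \vz\in\mathbb R^\ell,
\end{equation}
together with the following consequence of~\eqref{eq:Cbounds} and~\eqref{eq:delta}:
\begin{equation}\label{eq:A22}
\alpha|v_2|_{1,\Omega_2}^2+\beta\delta^2\bar v_2^{\,2}\ \lesssim\ \vv_2^T\sA_{22}\vv_2\ \lesssim\ \alpha|v_2|_{1,\Omega_2}^2+\beta\delta^2\|v_2\|_0^2 .
\end{equation}

Insert the test function from~\eqref{eq:bubble} into~\eqref{eq:Jvar}. As $\beta\delta^2\le\alpha$ and $h_2\lesssim1$, we get $\sJ\gtrsim\alpha^{-1}h_2^{2-d}\sI$. By~\eqref{eq:L} and the upper bound in Theorem~\ref{thm:ideal}, the number $\sigma=\nu_{\min}(\sS)$ then satisfies
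\[
\gamma_1\sigma\gtrsim\gamma_1h_2^{2-d}\Bigl(\frac{\kappa^2}\beta+\frac1\alpha\Bigr)\gtrsim\frac\eta{1-\eta}.
\]
Hence $\sR^{-1}=\sL+\gamma_1^{-1}\sI\le\bigl(1+(\gamma_1\sigma)^{-1}\bigr)\sS\lesssim\eta^{-1}\sS$.

For the other inequality, split $v_2=(v_2-\bar v_2)+\bar v_2$ in~\eqref{eq:Jvar}. Lemma~\ref{lem:basic}(a,b) and~\eqref{eq:A22} give
\[
\vz^T\sJ\vz\lesssim\frac{\|\mu_\vz\|_{-1,h}^2+h^2\|\mu_\vz\|_0^2}{\alpha}+\frac{\|\mu_\vz\|_{-1,h}^2}{\beta\delta^2}
\lesssim\frac{\vz^T\sL\vz}{\delta^2}+\frac{h_2^{2-d}}\alpha\|\vz\|^2 .
\]
Now $\sR^{-1}\ge\sL$ and $\sR^{-1}\gtrsim(\kappa^2h_2^{2-d}/\beta+\gamma_1^{-1})\sI$. Consequently,
\begin{equation}\label{eq:JR}
\sJ\lesssim\Theta\sR^{-1}.
\end{equation}
Since $\Theta\ge1$, this implies $\sS\lesssim\Theta\sR^{-1}$. The claim on the eigenvalues follows from Lemma~\ref{lem:reduced}(a).
\end{proof}

\begin{remark}[An explicit parameter]\label{rem:gamma2}
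Let $C_\Omega$ be the Friedrichs constant of $\Omega$. Then $\|\sL\|\le\beta^{-1}C_\Omega^2\,\nu_{\max}(\sW^{-1}\sM)$, so the choice
\[
\gamma_2=\frac{\beta}{C_\Omega^2\,\nu_{\max}(\sW^{-1}\sM)}\simeq\beta h_2^d
\]
gives $1\lesssim\delta\le1$. With this choice, $\sA_{22}$ is spectrally equivalent, for $\beta_2\geq2\beta$, to the discretization of $-\alpha\Delta+\beta$ with Neumann conditions. This is the immersed block of Feder's preconditioner~\cite{Feder}.
\end{remark}

The same estimates also decouple the solve with $\sA_\gamma$, whose cost is the main drawback of the ideal preconditioner in~\cite[Section~7.1]{BFHM}.

\begin{corollary}[Preconditioning the augmented block]
Under the assumptions of Theorem~\ref{thm:fov}, let $\gamma=\gamma_1\ge\gamma_2$. The Schur complement $\Sigma$ of $\sA_{11}$ in $\sA_\gamma$ satisfies $\frac12\sA_{22}\le\Sigma\lesssim\Theta\sA_{22}$. Hence, replacing $\Sigma$ by $\sA_{22}$ in the block $LDL^T$ factorization of $\sA_\gamma$ gives a preconditioned matrix with condition number $\lesssim\Theta$. If $\kappa\gtrsim1$ and $\delta\gtrsim1$, this bound is uniform in $\gamma$, the mesh sizes and the jump.
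\end{corollary}

\begin{proof}
The Woodbury formula gives $\Sigma=\sA_2+\hC_2^T\sR\hC_2$. The lower bound follows from $\sR^{-1}\le2\gamma_2^{-1}\sI$. The upper bound follows from $\hC_2^T\sR\hC_2\le\|\sR^{1/2}\sJ\sR^{1/2}\|\,\sA_{22}$ and~\eqref{eq:JR}.
\end{proof}

\subsection{Necessity of the scaling of $\gamma_2$}
We now let $\gamma_2$ be arbitrary, in the regime where the ideal preconditioner is robust.

\begin{theorem}[Smallest eigenvalue of the modified variant]\label{thm:sharp}
Assume $\kappa\gtrsim1$ and $\gamma_1\gtrsim\beta h_2^{d-2}$. There is a constant $h_*>0$ such that, for $h_2\le h_*$, all $\gamma_2>0$ and all $\beta_2>\beta$,
\[
\min\bigl\{|\nu|:\nu\in\Spec(\Am\Pm^{-1})\bigr\}\simeq\min\Bigl\{1,\frac{\beta h_2^d}{\gamma_2}\Bigr\}.
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:delta}, the right-hand side is of order $(1+\delta^2)^{-1}$.

\emph{Lower bound.} Let $\widehat\sY=\sR^{-1/2}\sY\sR^{-1/2}$. By Lemma~\ref{lem:reduced}(c) and~\eqref{eq:eta},
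\[
\|\widehat\sY\|=\|\sY^{1/2}(\sL+\gamma_1^{-1}\sI)\sY^{1/2}\|\le1+\|\sY\|/\gamma_1=1/\eta .
\]
Since $\sL$ and $\sR$ commute,~\eqref{eq:Tinv} gives $\sR^{1/2}\sT^{-1}\sR^{-1/2}=\widehat\sY(\sI-\gamma_2\sL)+\gamma_2\sR^{-1}$. Thus
\[
\|\sT^{-1}\|_\sR\le\frac{1+\delta^2}\eta+\delta^2+\frac{\gamma_2}{\gamma_1}\lesssim1+\delta^2,
\]
because $\eta\gtrsim1$ by Theorem~\ref{thm:ideal} and $\gamma_2/\gamma_1\lesssim\delta^2h_2^2$.

\emph{Upper bound.} Since $1$ is always an eigenvalue, we may assume that $\delta$ exceeds any prescribed constant. We show that $\sT^{-1}$ is then similar to a relatively small perturbation of the symmetric matrix $\gamma_2\sG$.

Put $g=\|\sG\|$ and $\omega=\nu_{\min}(\sL)\simeq h_2^{2-d}/\beta$, so that $\gamma_1\omega\gtrsim1$. We have $0\le\sG\le\sL$ and
\[
\vz^T\sG\vz=\max_{0\ne v\in V_h}\frac{(\mu_\vz,v)^2}{\vv^T\sA\vv+(\hC\vv)^T\sY_2\hC\vv}.
\]
For $v=\chi$ the term with $\sY_2$ vanishes, because $\hC\vv=\hC_2\vv_2$ with $v_2=1$. Choosing $\mu_\vz=1$ and recalling~\eqref{eq:L}, we find $g\simeq h_2^{-d}/\beta$. Therefore
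\[
t\coloneqq\min\{\gamma_2g,\ g/\omega\}\simeq\min\{\delta^2,h_2^{-2}\}
\]
can be assumed larger than any prescribed constant.

By Lemma~\ref{lem:reduced}(c),
\[
\sT^{-1}=\gamma_2\sG+\sI-\sG\sL^{-1}+\frac1{\gamma_1}\sY+\frac{\gamma_2}{\gamma_1}\sL^{-1}\sG .
\]
Let $\sK=\sG+t\omega\sI$. This matrix commutes with $\sG$ and satisfies $\sG\le\sK\le(1+t)\sL$ and $t\omega\sI\le\sK\le2g\sI$. Using also $\|\sL^{-1/2}\sG^{1/2}\|\le1$ and $\|\sY\sL^{1/2}\|\le\omega^{-1/2}$, we obtain for $t\ge1$
\begin{align*}
\|\sK^{-1/2}\sG\sL^{-1}\sK^{1/2}\|&\le\|\sK^{-1/2}\sG^{1/2}\|\,\|\sG^{1/2}\sL^{-1/2}\|\,\|\sL^{-1/2}\sK^{1/2}\|\le\sqrt{1+t},\\
\|\sK^{-1/2}\sY\sK^{1/2}\|&\le\|\sK^{-1/2}\|\,\|\sY\sL^{1/2}\|\,\|\sL^{-1/2}\sK^{1/2}\|\le\sqrt2/\omega,\\
\|\sK^{-1/2}\sL^{-1}\sG\sK^{1/2}\|&\le\|\sK^{-1/2}\|\,\|\sL^{-1/2}\|\,\|\sG^{1/2}\sK^{1/2}\|\le\sqrt2\,g/(\omega\sqrt t).
\end{align*}
As $t\le\gamma_2g$ and $\gamma_1\omega\gtrsim1$, it follows that
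\begin{equation}\label{eq:pert}
\sK^{-1/2}\sT^{-1}\sK^{1/2}=\gamma_2\sG+\sN,\qquad\|\sN\|\lesssim\gamma_2g/\sqrt t .
\end{equation}

Next we locate a gap in the spectrum of $\sG$. Let $\xi_1\le\xi_2\le\cdots$ be the Dirichlet eigenvalues of $-\Delta$ on $\Omega$. If $\mu_\vz$, extended by zero, is orthogonal to the first $j$ eigenfunctions, then
\[
\vz^T\sG\vz\le\vz^T\sL\vz\le\frac{\|\mu_\vz\|_0^2}{\beta\xi_{j+1}}\lesssim\frac{g}{\xi_{j+1}}\|\vz\|^2 .
\]
By the minimax principle, there is a constant $j$ such that at most $j$ eigenvalues of $\sG$ exceed $g/2$. Hence some $x\in(g/2,g)$ has distance at least $g/(4j)$ from $\Spec(\sG)$.

For $t$ large,~\eqref{eq:pert} gives $\|\sN\|<\gamma_2g/(4j)$. Since $\sG$ is symmetric, the Bauer--Fike theorem shows that no matrix $\gamma_2\sG+s\sN$ with $0\le s\le1$ has an eigenvalue with real part $\gamma_2x$. The number of eigenvalues with larger real part is therefore independent of $s$, and it is positive at $s=0$. Thus $\sT^{-1}$ has an eigenvalue of modulus at least $\gamma_2g/2\simeq\delta^2$.
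\end{proof}

\section{Convergence of GMRES}\label{sec:gmres}

\subsection{Uniform residual bounds}
Theorem~\ref{thm:fov} uses a weighted norm, whereas right-preconditioned GMRES minimizes the Euclidean norm of the residual. Changing norms usually costs a mesh-dependent factor. For the right-hand side $\vb$ of~\eqref{eq:system}, the factors incurred in passing to the reduced matrix and back cancel. We normalize $\beta=1$ to fix the scaling of the equations.

\begin{theorem}[Convergence independent of mesh sizes and jump]\label{thm:gmres}
Let $\beta=1$ and $\beta_2\ge2$, and let both meshes be quasi-uniform with $h\simeq h_2$. Let $\gamma=\gamma_1$, and assume one of the following:
\begin{enumerate}
\item[(i)] $\kappa\gtrsim1$ and $\gamma_1\gtrsim h_2^{d-2}$;
\item[(ii)] $\gamma_1\simeq\alpha h_2^{d-2}$, with $\kappa$ arbitrary.
\end{enumerate}
For the modified preconditioner, assume also $1\lesssim\delta\le1$, as in Remark~\ref{rem:gamma2}. Apply unrestarted, right-preconditioned GMRES with zero initial guess and right-hand side $\vb=(\vf;\vg;0)$ to either $(\cA_\gamma,\cP_\gamma)$ or $(\Am,\Pm)$. Then the residuals satisfy
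\[
\|\vr^{(k)}\|\le C\rho^k\|\vb\|,\qquad k\ge0,
\]
with constants $C$ and $\rho<1$ independent of $h$, $h_2$, $\beta_2$, the augmentation parameters, $\vf$ and $\vg$.
\end{theorem}

\begin{proof}
In both cases $\gamma_1\gtrsim h_2^d$, and $\eta\gtrsim1$ by Theorem~\ref{thm:ideal}. The residual norms do not increase, so we may assume $k\ge2$.

\emph{Ideal preconditioner.} Let $\vx=(\vv;\vv_2)$. By~\eqref{eq:Cbounds} and the Friedrichs and Poincar\'e inequalities,
\[
\vx^T\sA_\gamma\vx\gtrsim|v|_{1,\Omega}^2+|v_2|_{1,\Omega_2}^2+(\bar v-\bar v_2)^2\gtrsim h_2^d\|\vx\|^2 .
\]
Since $\sT_\gamma\le\sI$, the vector $\vy=\hB\sA_\gamma^{-1}(\vf;\vg)$ satisfies $\|\vy\|\lesssim\gamma^{-1/2}h_2^{-d/2}\|\vb\|$. By~\eqref{eq:idealblock},
\[
(\sI-\cA_\gamma\cP_\gamma^{-1})^k\,\vb=\bigl(0;\,-\sW^{1/2}(\sI-\sT_\gamma)^{k-1}\vy\bigr).
\]
As $\|\sW^{1/2}\|\simeq h_2^d$, we conclude that $\|\vr^{(k)}\|\lesssim(h_2^d/\gamma)^{1/2}(1-\eta)^{k-1}\|\vb\|$.

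\emph{Modified preconditioner.} In both cases $\Theta\lesssim1$ and $\gamma_2\simeq h_2^d\lesssim\gamma_1$. Theorem~\ref{thm:fov} provides constants $0<c_1<C_1$ with $\operatorname{Re}(\sT\vy,\vy)_\sR\ge c_1\|\vy\|_\sR^2$ and $\|\sT\|_\sR\le C_1$. As in~\cite{EES}, expanding the square with $\tau=c_1/C_1^2$ gives
\[
\|\sI-\tau\sT\|_\sR\le\rho\coloneqq(1-c_1^2/C_1^2)^{1/2}.
\]
We use the residual polynomial $(1-x)^2(1-\tau x)^{k-2}$. Since $\cD^{-1}\vb=\vb$, Lemma~\ref{lem:reduced}(a) yields
\begin{equation}\label{eq:res}
\|\vr^{(k)}\|\le\|\cD\sU\,(\sI-\tau\sT)^{k-2}\,\sV\cE\vb\| .
\end{equation}

To bound $\cD\sU$, we use $\|\hC_2\|\lesssim1$, $\sR^{1/2}\sL^2\sR^{1/2}\le\sL$ and $\sR\le\gamma_1\sI$:
\[
\|\cD\sU\vy\|\lesssim\bigl(\gamma_2\|\sL\|^{1/2}+h_2^d\gamma_1^{-1/2}\bigr)\|\vy\|_\sR\lesssim h_2^{d/2}\|\vy\|_\sR .
\]
To bound $\sV\cE\vb$, we note that $\|\sF\|_\sR\le1$ and that $\|\gamma_1\sJ\sF\|_\sR=\|\sR^{1/2}\sJ\sR^{1/2}\|\lesssim1$ by~\eqref{eq:JR}. Lemma~\ref{lem:reduced}(b) then gives
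\begin{align*}
\|\sV\cE\vb\|_\sR^2&\lesssim\|\hC_2\sA_{22}^{-1}\vg\|_\sR^2+\|\hC\sA^{-1}\vf\|_\sR^2\\
&\le\|\sR^{1/2}\sJ\sR^{1/2}\|\,\vg^T\sA_{22}^{-1}\vg+\|\sR^{1/2}\sL\sR^{1/2}\|\,\vf^T\sA^{-1}\vf\lesssim h_2^{-d}\|\vb\|^2 .
\end{align*}
In the last step we used $\sA\gtrsim h_2^d\sI$, and $\sA_{22}\gtrsim h_2^d\sI$, which follows from~\eqref{eq:A22}. Inserting both bounds into~\eqref{eq:res} gives $\|\vr^{(k)}\|\lesssim\rho^{k-2}\|\vb\|$.
\end{proof}

\subsection{Comparison with experiments from the literature}
We report no new computations, but the results can be compared with those in~\cite{BFHM}. The square inclusions in Sections~4.1 and~7.1 of that paper have $h_2/h=1.2$ and $h_2/h=1.22$. By Theorem~\ref{thm:kappa}(a), $\kappa\gtrsim1$ for these ratios. Theorems~\ref{thm:ideal} and~\ref{thm:gmres} therefore account for the insensitivity of the ideal preconditioner to $\beta_2$ observed there at fixed $\gamma$.

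For the modified preconditioner, \cite[Table~4]{BFHM} uses $\gamma_2=10^{-2}$ on all meshes. On the finest mesh of the square, $\gamma_2/(\beta h_2^2)\approx7\cdot10^3$. For $\beta_2=10$, the reported iteration count grows from $16$ to $100$ under refinement, and the last value falls to $28$ when $\gamma_2$ is divided by ten. This is consistent with Theorem~\ref{thm:sharp}. That theorem concerns eigenvalues, however, and gives no lower bound on iteration counts; the counts reported for larger jumps remain moderate.

\section{Conclusions}\label{sec:concl}
For $h\lesssim h_2$, we have determined the order of the smallest eigenvalue for the ideal AL preconditioner of~\cite{BFHM}. When $\beta_2\ge2\beta$, the modified preconditioner has a lower bound of the same order, provided that $\gamma_2$ is a small enough multiple of $\beta h_2^d$. In the regime of Theorem~\ref{thm:sharp}, no larger order of $\gamma_2$ keeps the spectrum away from zero. Under the assumptions of Theorem~\ref{thm:gmres}, both variants give uniform GMRES convergence. We have not analyzed inexact inner solves or restarts. For rotated or unstructured immersed meshes, our only lower bound on $\kappa$ is Lemma~\ref{lem:basic}(d).

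\appendix
\section{Proofs of the lemmas}\label{app}

\subsection*{Proof of Lemma~\ref{lem:1d}}
The notation of this proof is local. After an integer translation, $|a|\le\frac12$ and $|b-n|\le\frac12$ for an integer $n\ge4$. Extend the first and last linear pieces of $\mu$ beyond $a$ and $b$. Put $u_i=\mu(i)$ for $0\le i\le n$, and
\[
v=u_0\varphi_{-1}+\sum_{i=0}^nu_i\varphi_i+u_n\varphi_{n+1}.
\]
We shall prove, with an absolute constant in the first inequality, that
\begin{equation}\label{eq:goals}
\eps\int_a^b\mu^2\lesssim\|u\|^2,\qquad\int_a^b\mu v\ge\frac{\|u\|^2}{96}.
\end{equation}
The coefficient vector of $v$ has norm at most $\sqrt2\|u\|$, so the lemma follows from~\eqref{eq:goals} and the Cauchy--Schwarz inequality.

\emph{Step 1: second differences.} The knots $y_1,\dots,y_{N-1}$ lie in $(\frac12,n-\frac12)$. Let $\sigma_k$ be the jump of $\mu'$ at $y_k$. Write $y_k=i_k+p_k$ with $i_k\in\mathbb Z$ and $p_k\in[0,1)$, and set $q_k=1-p_k$. The integers $i_k$ are strictly increasing. For $1\le i\le n-1$, direct calculation gives
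\[
D_i\coloneqq u_{i-1}-2u_i+u_{i+1}=\sum_k\sigma_k\varphi_i(y_k),\qquad
e_i\coloneqq\int_{\mathbb R}\mu\varphi_i-u_i=\frac16\sum_k\sigma_k\varphi_i(y_k)^3 .
\]
Let $w_k=p_kq_{k+1}$ if $i_{k+1}=i_k+1$, and $w_k=0$ otherwise, with $w_0=w_{N-1}=0$. Then
\begin{equation}\label{eq:Dform}
\|D\|^2=\sum_k(p_k^2+q_k^2)\sigma_k^2+2\sum_kw_k\sigma_k\sigma_{k+1},
\end{equation}
except that $q_1^2$ is omitted if $i_1=0$, and $p_{N-1}^2$ is omitted if $i_{N-1}=n-1$. In these exceptional cases $p_1>\frac12$ and $q_{N-1}>\frac12$, respectively.

If $i_{k+1}=i_k+1$, then $p_{k+1}\ge p_k+\eps$. Hence
\[
0\le w_k\le(1-\eps)\min\{p_kq_k,\ p_{k+1}q_{k+1}\}.
\]
Apply $2|\sigma_k\sigma_{k+1}|\le\sigma_k^2+\sigma_{k+1}^2$ in~\eqref{eq:Dform}. Dropping the index, the resulting coefficient of $\sigma_k^2$ is at least $(p-q)^2+2\eps pq$. For an exceptional first knot it is at least $p^2-(1-\eps)pq\ge\eps pq$, and the last knot is symmetric. Thus
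\[
\eps\sum_kp_kq_k\sigma_k^2\le\|D\|^2\le16\|u\|^2 .
\]
On $[0,n]$, the function $v$ is the nodal interpolant of $\mu$, and $\int_0^n(\mu-v)^2=\frac13\sum_k(p_kq_k\sigma_k)^2$. Therefore $\eps\int_0^n\mu^2\lesssim\|u\|^2$. Since $\mu$ is affine on $[-\frac12,\frac12]$ and on $[n-\frac12,n+\frac12]$, we also have $\int_a^b\mu^2\lesssim\int_0^n\mu^2$. This proves the first inequality in~\eqref{eq:goals}.

\emph{Step 2: comparison of $e$ and $D$.} The form $\|D\|^2-36\|e\|^2$ is obtained from~\eqref{eq:Dform} by applying $\psi(x)=x-x^3$ to each of the numbers $p_k^2$, $q_k^2$ and $w_k$. The function $\psi$ is nonnegative and increasing on $[0,\frac14]$. Arguing as in Step~1, the coefficient of $\sigma_k^2$ is at least
\[
\psi(p^2)+\psi(q^2)-2\psi(pq)=(p-q)^2-(p^3-q^3)^2\ge0,
\]
since $p^2+pq+q^2\le1$. For an exceptional first knot it is at least
\[
\psi(p^2)-\psi(pq)=p(p-q)\bigl(1-p^2(p^2+pq+q^2)\bigr)\ge p(1+p)\,q(1-2q)\ge\tfrac34q(1-2q).
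\]
From now on let $q=\varphi_0(y_1)\in[0,\frac12)$, so that $q=0$ if the first knot is not exceptional. Put $Z_a=\frac34q(1-2q)\sigma_1^2$, and define $Z_b$ symmetrically. We have shown that
\begin{equation}\label{eq:eD}
36\|e\|^2\le\|D\|^2-Z_a-Z_b .
\end{equation}

\emph{Step 3: the cut cells.} With oriented integrals,
\begin{equation}\label{eq:split}
\int_a^b\mu v=\sum_{i=1}^{n-1}u_i(u_i+e_i)+X_a+X_b,\qquad X_a\coloneqq u_0\int_0^1\mu\varphi_0+\int_a^0\mu v,
\end{equation}
where $X_b$ is defined symmetrically. We claim that
\begin{equation}\label{eq:X}
X_a\ge\frac{u_0^2}{24}-\frac{u_1^2}{10}-\frac{Z_a}{48}.
\end{equation}
If $a\ge0$, then $\mu=v$ on $[0,1]$, and
\[
X_a\ge\frac{u_0^2}3+\frac{u_0u_1}6-\int_0^{1/2}v^2=\frac{u_0^2-u_1^2}{24}.
\]
If $a=-s<0$, then $q\le s\le\frac12$. On $[a,0]$ we have $v=u_0$ and $\mu(x)=u_0+(u_1-u_0-q\sigma_1)x$. Moreover, $\int_0^1\mu\varphi_0=\frac13u_0+\frac16u_1-\frac16q(1-q^2)\sigma_1$. Hence
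\[
X_a=\Bigl(\frac13+s+\frac{s^2}2\Bigr)u_0^2+\Bigl(\frac16-\frac{s^2}2\Bigr)u_0u_1-\frac{1-q^2-3s^2}6\,q\sigma_1u_0 .
\]
The modulus of the middle term is at most $\frac16|u_0u_1|\le\frac5{72}u_0^2+\frac1{10}u_1^2$. Since $0\le1-q^2-3s^2\le1-4q^2\le2(1-2q)$ and $q(1-2q)\le\frac18$, the modulus of the last term is at most
\[
\tfrac13q(1-2q)|\sigma_1u_0|\le q(1-2q)\Bigl(\frac{\sigma_1^2}{64}+\frac{16}9u_0^2\Bigr)\le\frac{Z_a}{48}+\frac29u_0^2 .
\]
As $\frac13-\frac5{72}-\frac29=\frac1{24}$, this proves~\eqref{eq:X}.

\emph{Step 4: conclusion.} Insert $|u_ie_i|\le\frac13u_i^2+\frac34e_i^2$, the bound~\eqref{eq:eD}, and~\eqref{eq:X} with its mirror image into~\eqref{eq:split}. The terms $Z_a$ and $Z_b$ cancel, and we obtain
\[
\int_a^b\mu v\ge\frac23\sum_{i=1}^{n-1}u_i^2-\frac{\|D\|^2}{48}+\frac{u_0^2+u_n^2}{24}-\frac{u_1^2+u_{n-1}^2}{10}.
\]
By the Cauchy--Schwarz inequality, $D_1^2\le\frac32u_0^2+18u_1^2+9u_2^2$, and symmetrically for $D_{n-1}$. For the remaining indices we use $D_i^2\le4u_{i-1}^2+8u_i^2+4u_{i+1}^2$. The resulting coefficients of $u_0^2$ and $u_n^2$ are $\frac1{24}-\frac1{32}=\frac1{96}$. Those of $u_1^2$ and $u_{n-1}^2$ are $\frac23-\frac{22}{48}-\frac1{10}>\frac1{10}$. All others are at least $\frac23-\frac{26}{48}=\frac18$. This proves the second inequality in~\eqref{eq:goals}.\qed

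\subsection*{Proof of Lemma~\ref{lem:reduced}}
Let $\widehat\cA=\cD^{-1}\Am\cD^{-1}$ and $\widehat\cP=\cD^{-1}\Pm\cD^{-1}$. Then $\cE=(\widehat\cP-\widehat\cA)\widehat\cP^{-1}$, with
\[
\widehat\cP-\widehat\cA=\begin{bmatrix}0&0&0\\ \gamma_2\hC_2^T\hC&0&0\\-\hC&\hC_2&-\gamma_1^{-1}\sI\end{bmatrix}.
\]
Back substitution in $\widehat\cP\vx=\vr$ gives
\[
\vx_3=-\gamma_1\vr_3,\qquad \hC_2\vx_2+\vr_3=\sV\vr,\qquad \sA_{11}\vx_1=\vr_1+\gamma_1\hC^T\sV\vr .
\]
Multiply the last equation by $\hC\sA^{-1}$ and put $\vc=\hC\sA^{-1}\vr_1$. Since $(\sI+\gamma_1\sL)^{-1}=\sF=\sI-\sL\sR$, we get $\hC\vx_1=\sF\vc+\sL\sR\sV\vr$. Therefore
\begin{equation}\label{eq:E}
\cE\vr=\sU\sV\vr+(0;\ \gamma_2\hC_2^T\sF\vc;\ -\sF\vc),\qquad
\sV\sU=\gamma_2\sJ\sL\sR+\sF-\sJ\sR=\sI-\sT .
\end{equation}

The ranges of $\cE$ and $\sU$ lie in the subspace $\{\vr_1=0\}$, on which $\cE=\sU\sV$. Hence $\cE$ is singular and has the same nonzero eigenvalues as $\sV\sU$. Moreover, $\cE^2=\sU\sV\cE$ and $(\sI-\cE)\sU=\sU\sT$. This proves (a). Applying $\sV$ to the first identity in~\eqref{eq:E} proves (b).

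For (c), note that $\sI+\sY_2\sL$ is invertible, because $\sY_2$ and $\sL$ are positive semidefinite. The definition of $\sG$ gives $\sG=\sL(\sI+\sY_2\sL)^{-1}$. Minimizing first over $\vv_2$ in the definition of $\sY$, we find
\[
\vy^T\sY\vy=\min_\vv\bigl(\vv^T\sA\vv+(\hC\vv-\vy)^T\sY_2(\hC\vv-\vy)\bigr).
\]
Thus $\sY=\sY_2-\sY_2\sG\sY_2=(\sI+\sY_2\sL)^{-1}\sY_2$, and consequently $(\sI+\sY_2\sL)^{-1}=\sI-\sY\sL$. This shows that $\sG=\sL-\sL\sY\sL$, and $\sG\ge0$ then implies $\sL^{1/2}\sY\sL^{1/2}\le\sI$. Finally, $\sJ^{-1}=\sY_2+\gamma_2\sI$ gives $\sL+\sJ-\gamma_2\sJ\sL=\sJ(\sI+\sY_2\sL)$. Hence
\[
\sT^{-1}=\sR^{-1}(\sI+\sY_2\sL)^{-1}(\sY_2+\gamma_2\sI)=\sR^{-1}\bigl(\sY+\gamma_2(\sI-\sY\sL)\bigr),
\]
which is~\eqref{eq:Tinv}.\qed

\end{document}
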